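# The Cost of Choosing the Number of Knots in a Simultaneous Confidence Band for Sparse Longitudinal Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study jointly the piecewise constant spline confidence bands for the mean of sparse longitudinal data that use different numbers of equally spaced knots. The bands are undersmoothed, and the numbers of knots are within a constant factor of each other. Any fixed number of these bands cover asymptotically independently, even when the numbers of knots are consecutive. For a search over $r=O(K)$ consecutive numbers starting at $K$, we find the limit law of the largest deviation, and hence the exact correction. The correction changes form at $r\asymp\log K$, where its constant is an average over random lattices, and again at $r\asymp K/\log K$. In contrast, selection by AIC, BIC or GCV needs no correction when all moments are finite and the candidates are of order $n^{1/3}$ up to logarithms, $n$ being the number of subjects.

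*Key words and phrases:* B spline, confidence band, extremal index, knots, longitudinal data, Pickands constant, post-selection inference, random lattice.

## 1. Introduction

Simultaneous confidence bands are a basic means of global inference on the mean curve of functional data. For sparse longitudinal data, Ma, Yang, and Carroll (2012) obtained a band from piecewise constant splines. Bands based on local linear smoothing and on higher order splines followed in Zheng, Yang, and Härdle (2014) and Cai and Hu (2024). In each case the theory concerns one nonrandom value of the smoothing parameter.

The data are $(X_{ij},Y_{ij})$, $1\le i\le n$, $1\le j\le N_i$, with
$$Y_{ij}=\xi_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}. \tag{1.1}$$
The $\xi_i$ are copies of a process on $[0,1]$ with mean $m$ and covariance $G$, and the times $X_{ij}$ have density $f$. The band of Ma, Yang, and Carroll (2012) is centered at the averages of the responses over $k$ equal subintervals. They tried several values of $k$ and left its data-driven choice open. This raises a question that comes before any selection rule: how is the band with $k$ subintervals related to the band with $k+1$, and what happens to coverage when both are inspected?

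Kernel smoothing suggests that nothing happens. The correction of Armstrong and Kolesár (2018) for a bandwidth search in pointwise inference depends on the ratio of the extreme bandwidths, and vanishes as that ratio tends to one. For bands, Chernozhukov, Chetverikov, and Kato (2014) and Kang (2021) bootstrap the supremum over all candidate smoothing parameters. Kang (2021), who covers splines with independent data, is closest to our problem. These results give valid critical values, but neither the joint law of the bands nor the exact size of the correction. In extreme value theory, Piterbarg (2004) and Hashorva and Tan (2015) treat one stationary process sampled on one or two regular grids. Siegmund and Venkatraman (1995) and Kabluchko (2011) treat scans over all intervals. A search over knots involves a growing number of grids, and their arithmetic matters.

In this paper we answer the question for undersmoothed bands whose numbers of subintervals lie within a constant factor of each other. Any fixed number of such bands cover asymptotically independently. An analyst who inspects the 95% bands for $k$ and $k+1$ thus has asymptotic joint coverage $0.95^2$. If many values of $k$ are inspected, about 5% of the bands miss $m$ within a single data set. We then find the exact correction for a search over $r$ consecutive values, for every growth rate of $r$ in this range. Finally we show that the usual criteria based on the residual sum of squares incur none of this cost, under stronger moment conditions and for candidates of order $n^{1/3}$ up to logarithms.

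Section 2 states the results. Section 3 reduces the problem to one about Brownian motion. Section 4 describes the computation of the critical value, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Main Results

Call $\chi_{k,J}=[J/k,(J+1)/k)$, $0\le J<k$, the $k$-bins, with the last one closed. There are $k-1$ interior knots. The estimator $\widehat m_k(x)$ is the average of the $Y_{ij}$ whose $X_{ij}$ lie in the $k$-bin containing $x$. Let $\mathcal K$ be a nonrandom set of candidate values of $k$, depending on $n$, and write
$$r=|\mathcal K|,\qquad K=\min\mathcal K,\qquad L=2\log K,\qquad N_{\rm T}=\sum_iN_i,\qquad \sigma_Y^2(x)=G(x,x)+\sigma^2(x).$$
We make the following assumptions.

(A1) *The function $m$ is Lipschitz.*

(A2) *The functions $f$ and $\sigma_Y^2$ are Hölder continuous of some positive order. Both $f$ and $\sigma$ are bounded, $f$ is bounded away from zero, and $\sigma\ge c_\sigma>0$.*

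(A3) *The families $(N_i)$, $(\xi_i)$, $(X_{ij})$, $(\varepsilon_{ij})$ are independent, and each is iid. Further, $N_1\ge1$ has a finite exponential moment, $E\varepsilon_{11}=0$ and $E\varepsilon_{11}^2=1$.*

(A4) *For some constants $C_0$ and $\vartheta\in(1/3,1)$, $\mathcal K\subset[K,C_0K]$, $K=O(n^\vartheta)$ and $K/(n\log n)^{1/3}\to\infty$.*

(A5) *$\sup_xE|\xi_1(x)|^q+E|\varepsilon_{11}|^q<\infty$ for some $q\ge4$ with $q>2/(1-\vartheta)$.*

For $r=1$ these follow from the assumptions of Ma, Yang, and Carroll (2012). Throughout, $\widehat\sigma_k$ denotes any standard error such that
$$\max_{k\in\mathcal K}\sup_x\left|\frac{\widehat\sigma_k(x)}{\sigma_Y(x)}\Big\{\frac{nE(N_1)f(x)}{k}\Big\}^{1/2}-1\right|=o_p\Big(\frac1{\log n}\Big). \tag{2.1}$$
Their $\sigma_{n,\rm IID}$ and $\sigma_{n,\rm LONG}$ satisfy (2.1). So do plug-in versions built from one set of pilot estimators with uniform error $o_p(1/\log n)$. For $\Lambda>1$ and $a=(2\log\Lambda)^{1/2}$, define
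$$Q_\Lambda(\alpha)=a-\frac{\log(2\pi a^2)}{2a}-\frac1a\log\Big\{-\frac12\log(1-\alpha)\Big\}.$$
Their band is
$$\widehat m_k(x)\pm\widehat\sigma_k(x)Q_k(\alpha). \tag{2.2}$$
It covers $m$ exactly when $M_k\le Q_k(\alpha)$, where $M_k=\sup_x|\widehat m_k(x)-m(x)|/\widehat\sigma_k(x)$.

**Theorem 1.** *Under Assumptions* (A1)–(A5), *for any fixed $p\ge1$ and $\alpha_1,\dots,\alpha_p\in(0,1)$,*
$$P\{M_{k_i}\le Q_{k_i}(\alpha_i),\ 1\le i\le p\}\to\prod_{i=1}^p(1-\alpha_i),$$
*uniformly over distinct $k_1,\dots,k_p\in\mathcal K$.*

**Corollary 1.** *Assume* (A1)–(A5). *If $r$ is fixed, the smallest coverage of* (2.2) *over all data-driven choices of $k\in\mathcal K$ tends to $(1-\alpha)^r$. If $r\to\infty$, it tends to zero, and the fraction of $k\in\mathcal K$ for which* (2.2) *misses $m$ tends to $\alpha$ in probability.*

Independence cannot persist for arbitrarily long searches. Two functions describe how it breaks down. Let $B_1,B_2$ be independent two-sided standard Brownian motions. For bounded $A\subset\mathbb R^2$, set
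$$V(s,t)=B_1(s)+B_2(s+t)-\frac{|s|+|s+t|}{2},\qquad \mathcal C(A)=E\sup_Ae^{V},\qquad \mathcal C(\emptyset)=0.$$
The first function is the Pickands constant of a strip,
$$H(\rho)=\lim_{T\to\infty}T^{-1}\mathcal C([0,T]\times[0,\rho]),\qquad\rho\ge0.$$
For the second, let $\Gamma$ be a random lattice of covolume one, drawn from the invariant probability measure on $SL_2(\mathbb R)/SL_2(\mathbb Z)$. Let $S$ be uniform on $(0,1)$ and $\mathcal E$ standard exponential, with $V,\Gamma,S,\mathcal E$ independent. Define $\theta(0)=1$ and, for $\tau>0$,
$$\theta(\tau)=P\{\mathcal E+V(y/\tau,0)\le0\ \text{ for all }(v,y)\in\Gamma\text{ with }-S<v<1-S,\ y>0\}. \tag{2.3}$$

**Theorem 2.** *Assume* (A1)–(A5), *and let $\mathcal K=\{K,\dots,K+r-1\}$. Then, for any $\alpha\in(0,1)$,*
$$P\Big\{\max_{k\in\mathcal K}M_k\le Q_\Lambda(\alpha)\Big\}\to1-\alpha$$
*in each of the following cases:*

(a) *$r/L\to\tau\in[0,\infty)$, with $\Lambda=\theta(\tau)\sum_{k\in\mathcal K}k$;*

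(b) *$r/L\to\infty$ and $rL/K\to\rho\in[0,\infty)$, with $\Lambda=H(\rho)KL$;*

(c) *$rL/K\to\infty$, with $\Lambda=rL^2/4$.*

*Case* (a) *with $\tau=0$ also holds for candidates that are not consecutive.*

Every sequence $r$ has a subsequence that falls under one of these cases. The number $\Lambda$ is the effective number of independent bins. The next proposition shows how the cases join.

**Proposition 1.** *We have $H(0)=1$, $H(\rho)/\rho\to1/4$ as $\rho\to\infty$, and $\tau\theta(\tau)\to1$ as $\tau\to\infty$. For every $\tau>0$,*
$$0\le\theta(\tau)-(1-c_*\tau)\le4\tau e^{-1/(4\tau)},$$
*where*
$$c_*=\frac6{\pi^2}\sum_{j=1}^\infty\frac1{j(j+1)}\int_0^\infty P\Big\{\mathcal E+\max_{1\le i\le j}V(is,0)>0\Big\}ds\ \in\Big(\frac{12}{\pi^2},2\Big).$$

Thus the Bonferroni correction is sharp for $r\ll\log K$. There is then a long plateau: for $\log K\ll r\ll K/\log K$, we have $\Lambda=2K\log K$ regardless of $r$. Beyond it, $\Lambda=r\log^2K$, which agrees with the continuous scan in Kabluchko (2011). The factor $6/\pi^2$ in $c_*$ is the density of coprime pairs of integers.

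**Corollary 2.** *Under the conditions of Theorem 2, the band $\widehat m_{\widehat k}\pm\widehat\sigma_{\widehat k}Q_\Lambda(\alpha)$ has asymptotic coverage at least $1-\alpha$ for every data-driven $\widehat k\in\mathcal K$. Equality holds when $\widehat k$ maximizes $M_k$.*

The worst rule is the one used by an analyst who tests a true hypothesis $m=m_0$ and reports the most significant band. Rules based on overall fit behave differently. Let $\mathrm{RSS}_l=\sum_{i,j}\{Y_{ij}-\widehat m_l(X_{ij})\}^2$, and call $\mathcal D=(N_i,X_{ij})_{i,j}$ the design.

**Theorem 3.** *Assume* (A1)–(A4), *and that the moments in* (A5) *are finite for every $q$. Fix $A>0$, and let $\mathcal L$ be a nonrandom set of integers in $[n^{1/3}(\log n)^{-A},n^{1/3}(\log n)^A]$. Let $\widehat l$ minimize $w_l\mathrm{RSS}_l+\mathrm{pen}_l$ over $\mathcal L$, where $w_l$ and $\mathrm{pen}_l$ are functions of the design and*
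$$P\Big\{\max_l|w_l-1|\le n^{-2/3}(\log n)^{A+2}\Big\}\to1.$$
*Let $\widehat k=\varphi(\widehat l)$ for a nonrandom map $\varphi=\varphi_n:\mathcal L\to\mathcal K$. Then $P\{M_{\widehat k}\le Q_{\widehat k}(\alpha)\}\to1-\alpha$.*

With $\mathrm{pen}_l=0$, AIC, BIC and GCV correspond to $w_l=e^{2l/N_{\rm T}}$, $w_l=N_{\rm T}^{l/N_{\rm T}}$ and $w_l=(1-l/N_{\rm T})^{-2}$. One may take $\mathcal L=\mathcal K$ and $\varphi$ the identity. One may also select among numbers of order $n^{1/3}$ and then undersmooth with $\varphi(l)=[l\log n]$.

## 3. Decomposition

Write an interval as $I=[a,a+\ell)$, and let $n(I)$ be the number of $X_{ij}$ in $I$. With $e_{ij}=Y_{ij}-m(X_{ij})$, define
$$T(I)=\frac{\sum_{X_{ij}\in I}e_{ij}}{\sigma_Y(a)\,n(I)^{1/2}},\qquad Z(I)=\frac{W(a+\ell)-W(a)}{\ell^{1/2}},$$
where $W$ is a standard Brownian motion. For $x$ in a $k$-bin $I$, (A1) gives
$$\widehat m_k(x)-m(x)=\sigma_Y(a)\,n(I)^{-1/2}\,T(I)+O(1/k). \tag{3.1}$$
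Let $T_k^*$ and $Z_k^*$ be the maxima of $|T(I)|$ and $|Z(I)|$ over the $k$-bins.

**Proposition 2.** *Under Assumptions* (A1)–(A5), *$\max_{k\in\mathcal K}|M_k-T_k^*|=o_p(L^{-1/2})$. Moreover, there are $c>0$ and design events $\Omega_n$ with $P(\Omega_n)\to1$ on which, uniformly in $(u_k)$,*
$$P(T_k^*\le u_k,\ k\in\mathcal K\mid\mathcal D)=P(Z_k^*\le u_k,\ k\in\mathcal K)+O(n^{-c}).$$

Let $\bar\Phi$ be the standard normal upper tail function.

**Proposition 3.** *Let $K\to\infty$ and $\mathcal K\subset[K,C_0K]$.*

(i) *If $k_1,\dots,k_p\in\mathcal K$ are distinct and $2k_i\bar\Phi(u_i)\to\lambda_i\in(0,\infty)$, then $P(Z_{k_i}^*\le u_i,\ i\le p)\to\exp(-\sum_i\lambda_i)$.*

(ii) *If $\mathcal K$ and $\Lambda$ are as in Theorem 2 and $2\Lambda\bar\Phi(u)\to\lambda\in(0,\infty)$, then $P(\max_kZ_k^*\le u)\to e^{-\lambda}$.*

The geometry behind this result is simple. Two bins share an extreme value only if their endpoints agree to within a fraction $O(1/L)$ of their length. Near $x$, the knots for $k+l$ are offset from those for $k$ by the fraction $lx \bmod 1$ of a bin. For $l=1$ this is small only near the ends of $[0,1]$, which explains Theorem 1. For $r\asymp L$, a bounded number of the offsets are small, and they form part of a lattice. For $r\gg L$, the offsets fill the circle. Differences in bin length first matter at $r\asymp K/L$.

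## 4. Implementation

There is no need to evaluate $\theta$ or $H$, or to decide which case of Theorem 2 applies. Generate $W$ at the points $J/k$, $k\in\mathcal K$, and let $Q^*$ be the $1-\alpha$ quantile of $\max_kZ_k^*$. This quantile depends only on $\mathcal K$ and $\alpha$. In each case of Theorem 2, Proposition 3 gives $Q^*=Q_\Lambda(\alpha)+o(L^{-1/2})$. By passing to subsequences, the band
$$\widehat m_{\widehat k}(x)\pm\widehat\sigma_{\widehat k}(x)Q^*$$
has the properties in Corollary 2 for every range of consecutive candidates satisfying (A4).

Since $\Lambda=O(KL^2)$, this band is wider than (2.2) by a factor of only $1+O(\log\log n/\log n)$. For the selection rules of Theorem 3, (2.2) can be used as it stands.

## 5. Discussion

For piecewise constant splines, the cost of a short search depends on the number of candidates, however close together they are. The reason is that adding one equally spaced knot moves all the others.

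Our results are asymptotic, and the dependence between two bands is bounded in the proof only by $O(1/\log K)$. We have made no numerical study of the approximations. Theorem 3 shows that certain selection rules preserve coverage, not that they are optimal. We expect Theorem 1 to extend to splines of higher order, but have not proved this.

## Appendix

Throughout, $c$ and $C$ are positive constants whose values may change. For intervals $I=[a,a+\ell)$ and $I'=[a',a'+\ell')$, put
$$\varrho(I,I')=EZ(I)Z(I')=\frac{|I\cap I'|}{(\ell\ell')^{1/2}},\qquad d(I,I')=KL(|a-a'|+|\ell-\ell'|).$$

### A.1. Preliminaries

**Lemma A.1.** (Chernozhukov, Chetverikov, and Kato (2017), Proposition 2.1 and the Gaussian comparison in Remark 4.1) *Let $U_1,\dots,U_n$ be independent centered vectors in $\mathbb R^p$. Suppose that, for some $B\ge1$, $n^{-1}\sum_iE|U_{ij}|^{2+s}\le B^s$ for $s=1,2$ and all $j$, and $E\max_j|U_{ij}|^q\le2B^q$ for all $i$. Let $Z$ be centered Gaussian with unit variances, with covariances within $\Delta\le1/2$ of those of $n^{-1/2}\sum_iU_i$. Then the probabilities that these two vectors give to any rectangle differ by at most*
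$$C_q\Big[\Big\{\frac{B^2\log^7(pn)}n\Big\}^{1/6}+\Big\{\frac{B^2\log^3(pn)}{n^{1-2/q}}\Big\}^{1/3}+\Delta^{1/3}\log^{2/3}p\Big].$$

**Lemma A.2.** (Arratia, Goldstein, and Gordon (1989), Theorem 1) *Let $\zeta_i$ be finitely many indicators, with $\zeta_i$ independent of $\{\zeta_j:j\notin\mathcal N_i\}$ and $i\in\mathcal N_i$. Then $|P(\sum\zeta_i=0)-\exp(-\sum E\zeta_i)|\le b_1+b_2$, where*
$$b_1=\sum_i\sum_{j\in\mathcal N_i}E\zeta_iE\zeta_j,\qquad b_2=\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}E\zeta_i\zeta_j.$$

**Lemma A.3.** (i) (Sarnak (1981)) *If $x$ is uniform on $[0,1]$, the lattice $\Gamma_r(x)=\{(l/r,\,r(j-lx)):l,j\in\mathbb Z\}$ converges in law to $\Gamma$ as $r\to\infty$.*

(ii) (Siegel (1945)) *For measurable $h\ge0$, the expected sum of $h$ over the nonzero points of $\Gamma$ is $\int h$. The expected sum over its primitive points is $(6/\pi^2)\int h$.*

Part (i) is the equidistribution of long closed horocycles. Its use to describe the points $lx\bmod1$ follows Marklof (2000).

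**Lemma A.4.** (i) *The function $\mathcal C$ is monotone, subadditive and translation invariant, and is continuous in the Hausdorff metric on nonempty bounded sets. Also $H(0)=1$, and $\mathcal C([0,T]\times[0,T'])\sim TT'/4$ as $T,T'\to\infty$.*

(ii) *Tile the plane by translates of a rectangle $A$ of area one with sides parallel to the axes. Index the tiles by $\mathbb Z^2$ in lexicographic order. Let $P^R$ be the union of the tiles that precede $A$ and whose index is within sup-distance $R$ of that of $A$. Then $\mathcal C(A\cup P^R)-\mathcal C(P^R)$ decreases to $1/4$ as $R\to\infty$. For the tiling of $\mathbb R\times[0,\rho]$ by translates of $[0,1]\times[0,\rho]$, the corresponding limit is $H(\rho)$.*

**Proof.** (i) Monotonicity and subadditivity are clear, and they show that $H$ exists. Continuity follows by dominated convergence. Under the measure tilted by $e^{V(z)}$, the field $V(z+\cdot)-V(z)$ has the original law of $V$. This gives translation invariance.

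The classical value of Pickands' constant is expressed by $E\sup_{[0,T]}e^{B_1(s)-s/2}\sim T/2$. Hence $H(0)=1$, and the parallelogram $\{0\le s\le T,\ 0\le s+t\le T\}$ has $\mathcal C\sim T^2/4$. Covering a large rectangle by translates of such a parallelogram gives the upper bound for rectangles. Covering a large parallelogram by translates of a rectangle gives the lower bound.

(ii) The difference equals $E(\sup_Ae^V-\sup_{P^R}e^V)_+$, so it decreases to a limit $\gamma$. Build a $T\times T$ block of tiles by adding them in order. Each increment of $\mathcal C$ is at least $\gamma$, and all but $O(RT)$ increments are at most the difference at $R$. Thus $\gamma=\lim T^{-2}\mathcal C(\text{block})=1/4$. The same argument applies to the strip. ∎

### A.2. Proof of Proposition 2

Let $\Omega_n$ be the event that $\max_iN_i\le\log^2n$, that $|N_{\rm T}-nEN_1|\le n^{2/3}$, and that, for all bins $I,I'$ of length at least $1/n$,
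$$\Big|n(I\cap I')-N_{\rm T}\int_{I\cap I'}f\Big|\le\{(n|I\cap I'|)^{1/2}+\log n\}\log n,$$
$$\#\{(i,j,j'):j\ne j',\ X_{ij}\in I,\ X_{ij'}\in I'\}\le(1+n|I||I'|)\log^7n.$$
The first two conditions hold with probability tending to one by (A3). Given such $N_i$, Bernstein's inequality bounds the failure probability of each displayed condition by $Ce^{-c\log^2n}$. There are at most $n^4$ pairs of bins, so $P(\Omega_n)\to1$.

On $\Omega_n$, for bins with lengths between $cn^{-\vartheta}$ and $n^{-1/4}$ and for $x\in I$, (A2) gives
$$n(I)=nE(N_1)f(x)|I|\{1+O(n^{-c})\},\qquad \frac{n(I\cap I')}{\{n(I)n(I')\}^{1/2}}=\varrho(I,I')+O(n^{-c}). \tag{A.1}$$

Condition on a design in $\Omega_n$, and consider the bins of all $k\in\mathcal K$. In $ET(I)T(I')$, the products of an observation with itself contribute $\varrho(I,I')+O(n^{-c})$. The products of distinct observations on one subject contribute $O\{(K/n+1/K)\log^7n\}$.

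Write $T(I)=n^{-1/2}\sum_iU_{iI}$, where $U_{iI}$ is the contribution of subject $i$. Let $n_i(I)$ count that subject's times in $I$. Minkowski's inequality gives
$$\|U_{iI}\|_q\le CK^{1/2}n_i(I),\qquad\big\|\max_I|U_{iI}|\big\|_q\le CK^{1/2}N_i.$$
Since $\sum_in_i(I)\le Cn/K$, Lemma A.1 applies with $B=CK^{1/2}\log^4n$ and $p=O(K^2)$. Its bound is $O(n^{-c})$ because $\vartheta<1-2/q$. This proves the second assertion.

A union bound for the Gaussian variables now gives $\max_kT_k^*=O_p(L^{1/2})$. By (2.1), (3.1) and (A.1),
$$M_k=T_k^*\{1+o_p(1/L)\}+O_p\{(n/K^3)^{1/2}\}$$
uniformly in $k$. The first assertion follows from (A4). ∎

### A.3. Proof of Proposition 3

Here all intervals have lengths in $[1/(C_0K),1/K]$, and all levels satisfy $u^2/L\to1$. Overlapping intervals have $d\le2L$. We have
$$K|I\triangle I'|\le2(1-\varrho)\le C_0K|I\triangle I'|,\qquad |I\triangle I'|=\min(|a-a'|+|a+\ell-a'-\ell'|,\ \ell+\ell').$$
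Therefore
$$c\min(1,d/L)\le1-\varrho\le Cd/L. \tag{A.2}$$
The next two lemmas contain the arithmetic.

**Lemma A.5.** *For $k,k'\in\mathcal K$ and $s>0$, at most $3C_0^2Ks/L$ pairs of a $k$-bin and a different $k'$-bin have $d\le s$.*

**Proof.** Put $z=C_0^2Ks/L$ and $g=\gcd(k,k')$. Such a pair has $|Jk'-J'k|\le z$ and $|k-k'|\le z$. The integer $Jk'-J'k$ is a multiple of $g$, and it takes each value at most $g$ times. Nonzero values thus account for at most $2z$ pairs. The value zero requires $k\ne k'$, and then it accounts for at most $g\le|k-k'|\le z$ pairs. ∎

**Lemma A.6.** *Fix $\delta>0$ and let $p/L\to\infty$. For any $p$ consecutive integers $k\ge K$, the points of $[0,1]$ farther than $\delta/(KL)$ from all their knots $J/k$ have measure $o(1)$, uniformly in the choice of integers.*

**Proof.** We may assume $p\le L^2$. Let $k_0$ be the first integer. Take $J$ uniform on $\{0,\dots,k_0-1\}$ and $U,U'$ uniform on $[0,1]$, all independent. Put $x=(J+U)/k_0$ and $x'=(J+U')/k_0$. For $0\le l<p$,
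$$(k_0+l)x\equiv U+lx'+O(p/K)\pmod1.$$
Since $U$ and $x'$ are independent and uniform, the variables $U+lx'\bmod1$ are uniform and pairwise independent. By Chebyshev's inequality, one of them is within $\delta/(2L)$ of zero with probability at least $1-L/(\delta p)$. For large $K$, the corresponding $(k_0+l)x$ is then within $\delta/L$ of an integer. ∎

The *local coordinates* of $I$ at $I_0=[a_0,a_0+\ell_0)$ are $L(a-a_0,\ell-\ell_0)/\ell_0$. For a family $\mathcal A$ of intervals, $\mathcal C(\mathcal A)$ means $\mathcal C$ of their local coordinates. The following is a uniform form of the standard estimates of Pickands (1969).

**Lemma A.7.** *Let $\mathcal A,\mathcal A'$ be finite families of intervals with $d$-diameters bounded by a constant.*

(i) *If their $d$-distance is $s$, then*
$$P\Big(\max_{\mathcal A}|Z|>u,\ \max_{\mathcal A'}|Z|>u\Big)\le C\bar\Phi(u)e^{-c\min(s,L)}.$$

(ii) *Uniformly over families whose local coordinates at some $I_0$ lie in a fixed square,*
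$$P\Big(\max_{\mathcal A}|Z|>u\Big)=2\bar\Phi(u)\{\mathcal C(\mathcal A)+o(1)\}.$$

**Proof.** (i) It suffices to bound $P(\max X>2u)$ for the two fields $X=Z(I)\pm Z(I')$ on $\mathcal A\times\mathcal A'$. Their variances are at most $\varsigma^2\in[2,4]$. Here $\varsigma^2=4-c\min(s/L,1)$ for the sum, by (A.2), and $\varsigma^2=2$ for the difference, because $\varrho\ge0$.

Let $X_0$ be a member of largest variance. Write $X=bX_0+X^\perp$, with $|b|\le1$ and $X^\perp$ independent of $X_0$. By (A.2), $uX^\perp$ is indexed by a bounded subset of $\mathbb R^4$, and its mean squared increments are at most a constant times the distance. It vanishes at one point. Dudley's bound and Borell's inequality thus give $Ee^{2U}\le C$ for $U=u\max X^\perp\ge0$.

Since $\bar\Phi(v-z)\le e^{2vz}\bar\Phi(v)$ for $v\ge1$ and $z\ge0$,
$$P(\max X>2u)\le2E\bar\Phi\Big(\frac{2u-U/u}{\varsigma}\Big)\le C\bar\Phi\Big(\frac{2u}\varsigma\Big)\le C\bar\Phi(u)e^{-u^2(4/\varsigma^2-1)/2}.$$
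This proves (i). It also shows that exceedances of opposite signs have probability $o\{\bar\Phi(u)\}$.

(ii) By scaling, take $I_0=[0,1)$ and $W$ two-sided. Put $\varrho=\varrho(I,I_0)$. Given $Z(I_0)=u-y/u$, the field $u\{Z(I)-u\}+y$ is distributed as
$$V_{u,y}=u\{Z(I)-\varrho Z(I_0)\}-(u^2-y)(1-\varrho).$$
In local coordinates, its mean and covariance converge uniformly on the square to those of $V$. It is tight by (A.2), so it converges weakly to $V$ in the uniform norm. With $\phi$ the standard normal density,
$$P\Big(\max_{\mathcal A}Z>u\Big)=\frac{\phi(u)}u\int e^{y-y^2/(2u^2)}P\Big(\max_{\mathcal A}V_{u,y}>y\Big)dy.$$
The integrand is at most $e^y$ for $y<0$, and at most $Ce^{y-cy^2}$ for $y>0$ by Borell's inequality. If the local coordinates of $\mathcal A$ converge in the Hausdorff metric to $A$, the integral therefore tends to $\int e^yP(\sup_AV>y)dy=\mathcal C(A)$. Compactness of the Hausdorff metric gives uniformity. The remark on opposite signs gives the two-sided statement. ∎

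**Proof of Proposition 3(i).** Apply Lemma A.2 to the indicators of $|Z(I)|>u_i$, where $I$ is a $k_i$-bin. Two bins are neighbors if they overlap. Each bin has $O(1)$ neighbors, so $b_1=O(1/K)$. Lemma A.7(i) at level $\min_iu_i$ and Lemma A.5 give
$$b_2\le\frac CK\sum_{I\ne I'}e^{-cd(I,I')}=O(1/L).\qquad∎$$

**Lemma A.8.** *Partition the bins of all $k\in\mathcal K$ into cells $\mathcal A_1,\dots,\mathcal A_{\mathcal M}$, some possibly empty, with $\log\mathcal M\sim\log K$. Suppose that symmetric numbers $d_{ij}\ge0$, with $d_{ii}=0$, satisfy*
$$c\,d_{ij}-C\le d(I,I')\le C(d_{ij}+1)\ \ (I\in\mathcal A_i,\ I'\in\mathcal A_j),\qquad\#\{(i,j):d_{ij}\le s\}\le C\mathcal M(1+s)^2. \tag{A.3}$$
*Let $\mathcal P_i^R$ be the union of the $\mathcal A_j$ with $j<i$ and $d_{ij}\le R$. Let $\gamma_i^R=\mathcal C(\mathcal A_i\cup\mathcal P_i^R)-\mathcal C(\mathcal P_i^R)$, in local coordinates at a member of $\mathcal A_i$, with $\gamma_i^R=0$ for an empty cell. If, for some $\gamma>0$,*
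$$\lim_{R\to\infty}\limsup_{K\to\infty}\Big|\mathcal M^{-1}\sum_i\gamma_i^R-\gamma\Big|=0,$$
*then the conclusion of Proposition 3(ii) holds with $\Lambda\sim\gamma\mathcal M$.*

**Proof.** Let $\zeta_i$ indicate that $|Z|$ exceeds $u$ somewhere on $\mathcal A_i$ but nowhere on $\mathcal P_i^R$. The first cell with an exceedance has $\zeta_i=1$. Hence $\sum\zeta_i=0$ exactly when $\max_kZ_k^*\le u$. By Lemma A.7(ii), $E\zeta_i=2\bar\Phi(u)\{\gamma_i^R+o(1)\}$ uniformly in $i$.

Take $\mathcal N_i=\{j:d_{ij}\le C_1L\}$ for a large constant $C_1$. For fixed $R$ and large $K$, the indicators outside $\mathcal N_i$ involve only intervals disjoint from those involved in $\zeta_i$. So Lemma A.2 applies, and $b_1\le C\mathcal ML^2\bar\Phi(u)^2\to0$.

If $i\ne j$ and $d_{ij}\le R$, then $\zeta_i\zeta_j=0$. Lemma A.7(i) and (A.3) therefore give
$$b_2\le C\bar\Phi(u)\sum_{d_{ij}>R}e^{-cd_{ij}}\le Ce^{-cR},$$
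with constants not depending on $R$. Let $K\to\infty$ and then $R\to\infty$. ∎

**Proof of Proposition 3(ii), case (a).** Take the cells to be single bins, ordered by decreasing left endpoint, with $d_{ij}=d$. Then $\mathcal M=\sum_{k\in\mathcal K}k$. Since $r=O(L)$, Lemma A.5 gives (A.3).

If $\tau=0$, the same lemma shows that $\mathcal P_i^R$ is empty for all but a fraction $O(rR/L)$ of the bins. Thus $\gamma=1$, whether or not the candidates are consecutive.

Let $\tau>0$. Draw a bin $\chi_{k,J}$ uniformly, and put $x=(J+U)/k$ with $U$ an independent uniform variable on $[0,1]$. Then $x$ is uniform and independent of $k$, and $S_K=(k-K)/r$ converges in law to $S$. The local coordinates of $\chi_{k+l,J+j}$ at $\chi_{k,J}$ are
$$\frac L{k+l}(kj-lJ,\,-l).$$
Let $(v,y)=(l/r,\,r(j-lx))$ be the corresponding point of $\Gamma_r(x)$. Uniformly for $|l|<r$ and bounded $y$, the local coordinates are $(y/\tau,0)+o(1)$, and the $d$-distance between the two bins is $|y|/\tau+o(1)$.

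The condition $k+l\in\mathcal K$ reads $-S_K\le v<1-S_K$. The condition $0\le J+j<k+l$ is automatic for bounded $y$, unless $x$ is within $O(1/K)$ of $0$ or $1$.

By Lemma A.3(i), $(\Gamma_r(x),S_K)$ converges in law to $(\Gamma,S)$. By Lemma A.3(ii), almost surely no nonzero point of $\Gamma$ lies on the boundary of the window $\mathcal W_R=(-S,1-S)\times(0,\tau R)$. In particular, ties between left endpoints may be ignored. Since $V(0,0)=0$, continuous mapping and bounded convergence give
$$\mathcal M^{-1}\sum_i\gamma_i^R\to E\Big(1-\sup_{(v,y)\in\Gamma\cap\mathcal W_R}e^{V(y/\tau,0)}\Big)_+,$$
where an empty supremum is zero. As $P(\mathcal E+z\le0)=(1-e^z)_+$, the right side decreases to $\theta(\tau)$ when $R\to\infty$.

Finally, $\theta(\tau)>0$. Indeed, given $\Gamma$ and $S$, the heights $y$ in (2.3) are bounded away from zero, and $V(\cdot,0)$ is a Brownian motion with negative drift. Lemma A.8 applies.

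**Cases (b) and (c).** Put $\nu_0=1$ in case (b), and $\nu_0=[rL/K]$ in case (c). Divide $\mathcal K$ into $\nu_0$ groups of consecutive integers, with sizes differing by at most one, numbered by increasing bin length. In case (c) the sizes are asymptotic to $K/L$. Divide $[0,1)$ into $[KL]$ equal parts.

A cell consists of the bins whose left endpoint is in a given part and whose $k$ is in a given group. Order the cells lexicographically, and let $d_{ij}$ be the sup-distance between their index pairs. Then (A.3) holds. Also $\mathcal M\sim KL$ in case (b), and $\mathcal M\sim rL^2$ in case (c).

Fix $\nu$, and divide each part and each group into $\nu$ nearly equal pieces. This divides each cell into $\nu^2$ subcells. Each piece of a group has size much larger than $L$, so Lemma A.6 shows that only a vanishing fraction of subcells is empty. Discard the cells within index distance $R$ of an empty subcell or of the ends of $[0,1]$. In case (c), also discard those in the first or last $R$ groups. Only $o(\mathcal M)$ cells are discarded, and the $\gamma_i^R$ are bounded for fixed $R$.

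Consider a remaining cell and the cells within index distance $R$ of it. In local coordinates, they are within Hausdorff distance $O(1/\nu)+o(1)$ of the corresponding tiles in Lemma A.4(ii). The tiles have sides $1$ and $\rho$ in case (b). In case (c) they have sides $\kappa$ and $1/\kappa$, where $\kappa=k/K\in[1,C_0]$.

Let $K\to\infty$, then $\nu\to\infty$, then $R\to\infty$. Lemma A.4 gives $\gamma=H(\rho)$ in case (b) and $\gamma=1/4$ in case (c). The last limit is uniform in $\kappa$ by Dini's theorem. Lemma A.8 completes the proof. ∎

### A.4. Proofs of Theorems 1 and 2 and Proposition 1

**Proof of Theorems 1 and 2.** If $\log\Lambda\sim\log K$, then for fixed $y$,
$$2\Lambda\bar\Phi\{Q_\Lambda(\alpha)+yL^{-1/2}\}\to-e^{-y}\log(1-\alpha). \tag{A.4}$$
Apply Propositions 2 and 3 at these levels, and let $y\to0$ from either side. Uniformity in Theorem 1 follows because the sequences $k_1,\dots,k_p$ are arbitrary. ∎

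The smallest coverage over all selection rules is the probability that every candidate band covers. This gives Corollary 2 and the first claims of Corollary 1. The last claim of Corollary 1 follows from Chebyshev's inequality and Theorem 1 with $p=1,2$.

**Proof of Proposition 1.** The claims about $H$ follow from Lemma A.4(i).

Let $\tau_i\to\infty$. Choose $K_i$, with $L_i=2\log K_i$, and set $r_i=[\tau_iL_i]$ and $2K_iL_i\bar\Phi(u_i)=1$. By case (a), $K_i$ can be taken so large that $r_iL_i/K_i\le1/i$ and the probability in Proposition 3(ii) is within $1/i$ of $e^{-\tau_i\theta(\tau_i)}$. By case (b), this probability tends to $e^{-1}$. Hence $\tau_i\theta(\tau_i)\to1$.

Call a point $(v,y)\in\Gamma$ *high* if it lies in the strip $(-S,1-S)\times(0,\infty)$ and $\mathcal E+V(y/\tau,0)>0$. Direct calculation gives
$$P\{\mathcal E+V(s,0)>0\}=2\bar\Phi\big(\sqrt{s/2}\big)\le e^{-s/4},\qquad\int_0^\infty2\bar\Phi\big(\sqrt{s/2}\big)ds=2.$$
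Let $\mathcal N$ count the primitive points that have a high positive multiple. Then $1-\theta(\tau)=P(\mathcal N\ge1)$. The $v$ for which exactly $j$ positive multiples of $(v,y)$ lie in the strip form a set of length $1/j-1/(j+1)$. Lemma A.3(ii) thus gives $E\mathcal N=c_*\tau$, so $1-\theta(\tau)\le c_*\tau$.

The rectangle $(-S,1-S)\times(0,1)$ contains at most one primitive point. Two such points would form, with the origin, a lattice triangle of area less than $1/2$. Hence $\mathcal N$ is at most $1(\mathcal N\ge1)$ plus the number of high points with $y\ge1$. Taking expectations gives
$$c_*\tau\le1-\theta(\tau)+\tau\int_{1/\tau}^\infty e^{-s/4}ds.$$

Finally, the $j$th integral in $c_*$ lies between $2$ and $2\sum_{i\le j}i^{-1}$, strictly so for $j\ge2$. Since $\sum_j\{j(j+1)\}^{-1}\sum_{i\le j}i^{-1}=\pi^2/6$, we obtain $12/\pi^2<c_*<2$. ∎

### A.5. Proof of Theorem 3

We show that the selection rule agrees, with high probability, with a randomized rule that is insensitive to each subject. Randomized stable selection is an idea from Dwork et al. (2015) and Zrnic and Jordan (2023). Here it is only a device in the proof.

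Condition on a design in $\Omega_n$ for which the bound on $w_l$ holds. Write $U\prec b_n$, or $U=O_\prec(b_n)$, if $\|U\|_q\le C_{q,\epsilon}n^\epsilon b_n$ for all $q$ and all $\epsilon>0$, uniformly in the design and in all indices. Such bounds multiply, and they are preserved by maxima over polynomially many indices.

Number the observations by $t$. Write $\mu=(m(X_t))$ and $e=z+\eta$, where $\eta_t=\sigma(X_t)\varepsilon_t$ and $z$ is independent of $\eta$. Let $P_l$ be the matrix that averages over $l$-bins, and put
$$A_l=w_lP_l+(1-w_l)\mathrm I,\qquad b_l=w_l(\mathrm I-P_l)\mu,\qquad g_l=A_le-b_l.$$
Then $\widehat l$ maximizes
$$F_l=\|e\|^2-w_l\mathrm{RSS}_l-\mathrm{pen}_l=e^{\rm T}A_le-2b_l^{\rm T}e+\text{const}_l.$$
Changing $e$ by $\delta$ changes $F_l$ by $2\delta^{\rm T}g_l+\delta^{\rm T}A_l\delta$.

By (A.1), the entries of $A_l$ are $O_\prec(n^{-2/3})$. Its Frobenius norm is $O_\prec(n^{1/6})$, and its operator norm is bounded. The entries of $b_l$, $A_lz$ and $g_l$ are $O_\prec(n^{-1/3})$, by (A1) and Rosenthal's inequality across subjects. Resampling the errors $e_{ij}$ of one subject therefore changes $F_l$ by $O_\prec(n^{-1/3})$.

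Set $\omega=n^{-1/12}$ and $\pi_l=e^{\omega F_l}/\sum_{l'}e^{\omega F_{l'}}$.

**Lemma A.9.** *$E(1-\pi_{\widehat l})\prec n^{-1/12}$.*

**Proof.** Let $l>l'$ and $g=\gcd(l,l')$. Each $l'$-knot cuts an $l$-bin at a relative position $ig/l'$, and each $0\le i<l'/g$ occurs $g$ times. No bin is cut twice. Summing over $l$-bins and $l'$-bins gives
$$\sum\varrho(I,I')^2=\frac{l'}l\Big\{l-2g\sum_i\frac{ig}{l'}\Big(1-\frac{ig}{l'}\Big)\Big\}=l'-\frac{l'^2-g^2}{3l}.$$
As $g\le\min(l-l',l/2)$, it follows that
$$l+l'-2\sum\varrho^2\ge\tfrac23(l-l'+l'^2/l)\ge l/2.$$
At most $l+l'$ pairs of bins overlap, so (A.1) gives $\|P_l-P_{l'}\|_F^2\ge l/3$ for large $n$. Consequently $\|A_l-A_{l'}\|_F^2\ge l/4$.

Let $\Delta_t$ denote the change caused by replacing $\varepsilon_t$ with an independent copy, and let $E'$ average over the copies. Whittle (1960) bounds the $q$th norm of a centered quadratic form in $\eta$ by $C_q$ times the Frobenius norm of its matrix. For a linear form, the bound is $C_q$ times the Euclidean norm of its coefficients. Applying these bounds given $z$, we find
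$$D_l:=\sum_tE'\Delta_tF_l=-2\eta^{\rm T}g_l+\sum_t(A_l)_{tt}\{\sigma^2(X_t)+\eta_t^2\}\prec n^{1/6},$$
because the part not involving $A_lz-b_l$ is a centered quadratic form.

Next, $g_l-g_{l'}=(A_l-A_{l'})\eta+v$, where $v$ is independent of $\eta$ and $\|v\|\prec n^{1/6}$. The same bounds give
$$\|g_l-g_{l'}\|^2\ge c_\sigma^2\|A_l-A_{l'}\|_F^2-O_\prec(n^{1/6}).$$
Since $E'(\Delta_t\eta_t)^2\ge c_\sigma^2$, for $l\ne l'$ we obtain
$$G_{ll'}:=\sum_tE'(\Delta_tF_l-\Delta_tF_{l'})^2\ge2c_\sigma^2\|g_l-g_{l'}\|^2-O_\prec(n^{-1/3})\ge\frac{cn^{1/3}}{(\log n)^A}-O_\prec(n^{1/6}).$$

Resampling does not change the expectation of $\log\sum_le^{\omega F_l}$. The change in this function is $\log\sum_l\pi_le^{\omega\Delta_tF_l}$. Expand it to second order, with remainder at most $C\omega^3\max_l|\Delta_tF_l|^3$, and sum over $t$. This yields
$$0=\omega E\sum_l\pi_lD_l+\frac{\omega^2}4E\sum_{l\ne l'}\pi_l\pi_{l'}G_{ll'}+O_\prec(\omega^3).$$
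Hence $E(1-\sum_l\pi_l^2)\prec n^{-1/6}/\omega=n^{-1/12}$. The lemma follows from $\sum_l\pi_l^2\le\pi_{\widehat l}$. ∎

For $k\in\mathcal K$, define the smoothed maximum
$$\widetilde T_k=L^{-2}\log\sum_{J,\pm}\exp\{\pm L^2T(\chi_{k,J})\},\qquad0\le\widetilde T_k-T_k^*\le C/L.$$
Let $\psi_k=h[L^{1/2}\{\widetilde T_k-Q_k(\alpha)\}]$, where $h:\mathbb R\to[0,1]$ is a fixed Lipschitz function.

**Lemma A.10.** *$\sum_l|\mathrm{cov}(\pi_l,\psi_{\varphi(l)})|\prec\omega$.*

**Proof.** Let $e_i$ be the error vector of subject $i$, and let $e'$ be an independent copy of $e$. Form $e^s$ by replacing each $e_i$ with $e_i'$, independently with probability $s$. Let $\nabla_i\pi(e)$ be the value of a function $\pi$ with $e_i$ in position $i$, minus its value with $e_i'$ there, the other positions being those of $e$. Define $\nabla_i\psi(e^s)$ likewise. Differentiating $E\pi(e)\psi(e^s)$ in $s$, and exchanging $e_i$ with $e_i'$, gives the identity of Chatterjee (2008) in the form
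$$\mathrm{cov}(\pi,\psi)=\frac12\int_0^1\sum_iE\{\nabla_i\pi(e)\,\nabla_i\psi(e^s)\}ds.$$

Put $\Xi=\max_{i,l}|\nabla_iF_l(e)|\prec n^{-1/3}$ and $\Theta=\max_t(|e_t|+|e_t'|)\prec1$. Changing subject $i$ moves $T(I)$ by at most $C\Theta n_i(I)n(I)^{-1/2}$, which is $O_\prec\{(K/n)^{1/2}\}$. Outside an event whose probability is smaller than any power of $1/n$, these moves are all at most $L^{-2}$, and $\omega\Xi\le1$. The exponential weights in $\pi_l$ and $\widetilde T_k$ then change by bounded factors, so
$$|\nabla_i\pi_l(e)|\le C\omega\Xi\pi_l(e),\qquad|\nabla_i\psi_k(e^s)|\le CL^{1/2}\Theta\sum_J\nu_{k,J}\frac{n_i(\chi_{k,J})}{n(\chi_{k,J})^{1/2}}.$$
Here $\nu_{k,J}$ are the normalized weights of the bins in $\widetilde T_k$ at $e^s$. They sum to one and do not depend on $i$.

The second bound, summed over $i$, is $O_\prec\{(n/K)^{1/2}\}$, and hence $O_\prec(n^{1/3})$, uniformly in $k$. Multiply by the first bound and sum over $l$, using $\sum_l\pi_l=1$. The exceptional event contributes negligibly because $\pi_l$ and $\psi_k$ are bounded. ∎

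**Proof of Theorem 3.** Lemmas A.9 and A.10 give
$$E\psi_{\widehat k}=\sum_lE\{\pi_l\psi_{\varphi(l)}\}+o(1)=\sum_lE\pi_l\,E\psi_{\varphi(l)}+o(1).$$
Fix a small $\epsilon>0$. Let $h$ decrease from one to zero on $[\epsilon,2\epsilon]$, or on $[-2\epsilon,-\epsilon]$. In either case, Proposition 2, Proposition 3(i) and (A.4) give $E\psi_k=1-\alpha+O(\epsilon)+o(1)$, uniformly in $k$ and in the design. The same then holds for $E\psi_{\widehat k}$.

By the first assertion of Proposition 2, with probability tending to one, the two choices of $\psi_k$ bound $1\{M_k\le Q_k(\alpha)\}$ from above and below for all $k$ simultaneously. Average over the design and let $\epsilon\to0$. ∎
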